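# Stability of Algorithms for Common Nonmonotone Equilibrium Problems: An Exponential Gap between the Minty Condition and Quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately the data of a common equilibrium problem must be known for the output of an algorithm to be stable. We consider a fixed number of bifunctions that satisfy Lipschitz conditions and have a common Minty solution on the unit ball of an infinite-dimensional separable Hilbert space. Stability is measured by the Wasserstein distance between output distributions. We prove that $\Theta(\varepsilon^{-2})$ correct digits are necessary and sufficient for stably computing a point with residual $\varepsilon$. The lower bound holds for every randomized algorithm that makes a bounded number of queries in a bounded region, however large that number is. If the bifunctions are also quasimonotone, in particular if they are pseudomonotone, then $\Theta(\log(1/\varepsilon))$ digits are necessary and sufficient. This is achieved by a proximal algorithm with a random step length, and randomization cannot be avoided.

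**MSC:** 47J20; 47J25; 90C33; 68Q25

**Keywords:** nonmonotone equilibrium problems; Minty solution; quasimonotone bifunctions; stability; lower bounds

## 1. Introduction

Let $H$ be a real Hilbert space, $\Omega\subset H$ an open convex set, and $C\subset\Omega$ a nonempty closed convex set. Let $f_1,\dots,f_N:\Omega\times\Omega\to\mathbb R$ vanish on the diagonal. The common equilibrium problem (see [1] for $N=1$) asks for $x\in C$ with
$$f_i(x,y)\ge0\quad\text{for all } y\in C,\ i=1,\dots,N. \tag{1.1}$$
A common Minty solution is a point $x^*\in C$ with
$$f_i(y,x^*)\le0\quad\text{for all } y\in C,\ i=1,\dots,N. \tag{1.2}$$
The set of these points is denoted by $CS_M$.

In 2016, Dinh and Kim [2] showed for $N=1$ that projection methods do not need pseudomonotonicity when (1.2) is solvable. In 2018, Iyiola et al. [3] added an inertial step. In 2021, Kankam et al. [4] treated several bifunctions with a method of the following form.

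**Algorithm 1.1.** Take $x_0,x_1\in C_1=C$ and $\rho>0$.

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ with a suitable $\theta_n\in[0,1)$.

**Step 2:** For each $i$, put $y_n^i=\operatorname{argmin}\{f_i(w_n,y)+\frac\rho2\|y-w_n\|^2:y\in C\}$.

**Step 3:** Obtain a half-space $B_n^i$ from an Armijo linesearch on $[w_n,y_n^i]$.

**Step 4:** Put $C_{n+1}=C_n\cap\bigcap_iB_n^i$ and $x_{n+1}=P_{C_{n+1}}(w_n)$.

Their Theorem 3.4 asserts weak convergence to a solution of (1.1) when $CS_M\ne\emptyset$ and each $f_i$ is convex in its second variable and jointly weakly continuous. Other results also suggest that little is lost by replacing pseudomonotonicity with the Minty condition. For Lipschitz variational inequalities, residual $\varepsilon$ is still reached in $O(\varepsilon^{-2})$ iterations [5], and in polynomial time in finite dimensions [6].

The application in [4] has noisy data, so it is natural to ask whether convergence can be strengthened to stability, possibly by another algorithm. Attia and Koren [7] proved exponential instability for one particular method, that of Nesterov. Ahn et al. [8] gave upper and lower bounds on the effect of inexact gradients in convex minimization. Zhang et al. [9] obtained stable methods for convex–concave problems by regularization. That approach does not carry over to (1.2), because regularization can destroy the Minty condition [10, Appendix H].

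In this work, we determine the order of the precision that stability requires. Take $N$ fixed, Lipschitz bifunctions as in Section 2, and $C$ the unit ball of an infinite-dimensional separable space. Let $\delta$ be the largest data error under which some algorithm, with boundedly many queries in a bounded region, finds $\varepsilon$-solutions whose distribution moves by at most $1/4$ in Wasserstein distance. Corollary 3.8 gives
$$\log\frac1\delta=\begin{cases}\Theta(\varepsilon^{-2})&\text{if only }CS_M\neq\emptyset\text{ is assumed},\\ \Theta(\log(1/\varepsilon))&\text{if each }f_i\text{ is also quasimonotone}.\end{cases}$$
The hard instances for the first line satisfy all the hypotheses of [4]. Thus the generality gained in [2–4] has an exponential price, which no choice of inertia or linesearch removes. To our knowledge, neither line is in the literature.

The second line rests on an inequality that replaces nonexpansiveness of the resolvent. For a quasimonotone bifunction, proximal points of $x$ and $x'$ that are equidistant from $(x+x')/2$ are at most $\|x-x'\|$ apart. A random step length allows two runs to be coupled so that this equidistance holds with high probability.

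Several tools are borrowed. Stability of output distributions is studied in [11] for graph algorithms. Proximal steps for bifunctions go back to [12], and steps of prescribed radius are used in convex minimization [13]. Controlling two trajectories by shifting their noise is the idea of asymptotic coupling [14]. The lower bound uses a chain in a random orthonormal frame, as in [15], but here the chain amplifies an error instead of delaying progress.

## 2. Preliminaries and Lemmas

From now on, $H$ is separable, $\mathbb B$ is its closed unit ball, $0\in C\subset\mathbb B$, and $\Omega=\{x:\|x\|<3\}$. We write $\operatorname{Lip}(\varphi)$ for the least Lipschitz constant of $\varphi$ on $\Omega$. The letter $c$ denotes positive absolute constants.

Let $\mathcal M$ be the class of families $f=(f_1,\dots,f_N)$ such that, for all $i$ and all $x,x'\in\Omega$:

(B1) $f_i(x,x)=0$, $f_i(x,\cdot)$ is convex, and $\operatorname{Lip}(f_i(x,\cdot))\le1$;

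(B2) $\operatorname{Lip}(f_i(x,\cdot)-f_i(x',\cdot))\le\|x-x'\|$;

(B3) $CS_M\ne\emptyset$.

After scaling, (B1) and (B2) cover $\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$ with $F$ Lipschitz and $\varphi$ convex and Lipschitz. This includes LASSO problems on a ball.

Let $\mathcal Q\subset\mathcal M$ consist of the families in which each $f_i$ is *quasimonotone*:
$$\min\{f_i(x,y),f_i(y,x)\}\le0\quad\text{for all }x,y\in C.$$
Every pseudomonotone bifunction is quasimonotone.

**Definition 2.1.** A *$\delta$-perturbation* of $f$ is a family $g$ of Borel bifunctions such that $g_i(x,x)=0$, $g_i(x,\cdot)$ is convex, and $\operatorname{Lip}(f_i(x,\cdot)-g_i(x,\cdot))\le\delta$ for all $i$ and $x\in\Omega$. It need not belong to $\mathcal M$.

**Definition 2.2.** A *query* $(i,x)$, with $x\in\Omega$, to an input $g$ returns the whole function $g_i(x,\cdot)$. An *algorithm* $\mathcal A$ makes at most $Q$ queries and returns a point $\mathcal A(g)\in C$. Each query, and the output, is a measurable function of a random seed and the earlier answers. The number $Q$ is finite and independent of $g$, but otherwise arbitrary.

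Algorithm 1.1, stopped within any fixed budget of evaluations, is of this kind. For random points $X,X'$ of $C$, the Wasserstein distance $W(X,X')$ is the infimum of $\mathbb E\|X-X'\|$ over all couplings of their distributions.

For $z\in C$, $x\in H$ and $0<\lambda\le1/2$, put
$$S^i_\lambda(z,x)=\operatorname{argmin}\{\lambda f_i(z,y)+\tfrac12\|y-x\|^2:y\in C\}.$$
For $x\in C$, put $e_i(x)=\|x-S^i_{1/2}(x,x)\|$. This is the residual in Step 2 of Algorithm 1.1 with $\rho=2$. We call $x$ an *$\varepsilon$-solution* if $\max_ie_i(x)\le\varepsilon$. Tildes denote the same objects for a $\delta$-perturbation $g$. We omit $i$ when it is fixed.

The point $y=S_\lambda(z,x)$ is characterized by $\lambda(f_i(z,u)-f_i(z,y))\ge\langle x-y,u-y\rangle$ for all $u\in C$. Adding two such inequalities gives
$$\|S_\lambda(z,x)-\tilde S_\lambda(z',x')\|\le\|x-x'\|+\lambda(\|z-z'\|+\delta). \tag{2.1}$$
In particular,
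$$|e_i(x)-\tilde e_i(x')|\le\tfrac52\|x-x'\|+\tfrac\delta2. \tag{2.2}$$
By (2.1) with $g=f$ and $\delta=0$, the map $S_\lambda(\cdot,x)$ is a contraction of $C$. Its fixed point is the *proximal point* $y=J_\lambda x$, characterized by
$$\lambda f_i(y,u)\ge\langle x-y,u-y\rangle\quad\text{for all }u\in C. \tag{2.3}$$

**Lemma 2.3.** Let $f\in\mathcal M$, $x\in C$ and $0<\lambda,\mu\le1/2$. Put $R(\lambda)=\|x-J_\lambda x\|$ and $R(0)=0$. Then:

1. $J_\lambda$ is $2$-Lipschitz on $H$, and $e_i(x)\le\frac32R(1/2)$.
2. For $x^*\in CS_M$, we have $\langle x-J_\lambda x,x^*-J_\lambda x\rangle\le0$. Hence $\|J_\lambda x-x^*\|^2\le\|x-x^*\|^2-R(\lambda)^2$.
3. $R(\lambda)\le\lambda$ and $\|J_\mu x-J_\lambda x\|\le2|\mu-\lambda|R(\lambda)/\lambda$. In particular, $R$ is $2$-Lipschitz.

*Proof.* Part 1 follows from (2.1). For part 2, take $u=x^*$ in (2.3). Taking $u=x$ and using (B1) gives $R(\lambda)\le\lambda$. Finally, multiplying (2.3) by $\mu/\lambda$ shows that $y=J_\lambda x$ satisfies $y=J_\mu(y+\frac\mu\lambda(x-y))$. Now apply part 1. ∎

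**Lemma 2.4.** Let $C=\mathbb B$, $x\in C$ and $f_i(x,\cdot)=\langle v,\cdot-x\rangle$ with $0<\|v\|\le1/6$. If $\langle v,x\rangle\ge-\theta\|v\|$ with $0\le\theta<1$, then
$$e_i(x)\ge\tfrac6{13}(1-\theta)\|v\|.$$

*Proof.* We have $S_{1/2}(x,x)=(x-v/2)/M$, where $1\le M\le1+\|v\|/2\le13/12$. The inner product of $x-S_{1/2}(x,x)$ with $v/\|v\|$ is at least
$$\frac{\|v\|/2-\theta(M-1)}{M}\ge\frac{(1-\theta)\|v\|}{2M}.\qquad∎$$

## 3. Main results

We first give the algorithm and its stability, and then the lower bound. Until the end of the proof of Theorem 3.6, let $0<\varepsilon\le1$ and
$$h=\frac\varepsilon8,\quad 0<\delta\le\frac{h^2}{20},\quad \Lambda=\ln\frac1h>2,\quad T=\Big\lfloor\frac2{h^2}\Big\rfloor,\quad K=\Big\lceil\log_2\frac1\delta\Big\rceil. \tag{3.1}$$
The input is a $\delta$-perturbation $g$ of some $f\in\mathcal M$. For $x\in C$, let $\tilde J_\lambda x$ be the result of $K$ iterations of $\tilde S_\lambda(\cdot,x)$ started at $x$. By (2.1),
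$$\|\tilde J_\lambda x-J_\lambda x\|\le2^{-K}R(\lambda)+\delta\le2\delta. \tag{3.2}$$

**Algorithm 3.1.** **Step 1:** Set $x_0=0$ and $n=0$.

**Step 2:** Compute $\tilde e_1(x_n),\dots,\tilde e_N(x_n)$ in parallel. Draw $\tau_n$ uniformly from $[\varepsilon/2,3\varepsilon/4]$. If all $\tilde e_i(x_n)\le\tau_n$, or if $n=T$, return $x_n$. Otherwise select the least $i$ with $\tilde e_i(x_n)>\tau_n$.

**Step 3:** Draw $\gamma_n$ uniformly from $[h,2h]$. Starting from $[\lambda_-,\lambda_+]=[0,1/2]$, bisect $K$ times. The midpoint $\lambda$ replaces $\lambda_+$ if $\|x_n-\tilde J^i_\lambda x_n\|\ge\gamma_n$, and replaces $\lambda_-$ otherwise. Put $\lambda_n=\lambda_+$.

**Step 4:** Put $x_{n+1}=\tilde J^i_{\lambda_n}x_n$, increase $n$ by one, and go to Step 2.

**Remark 3.2.** 1. All draws are independent. The algorithm makes $O(\varepsilon^{-2}(N+\log^2(1/\delta)))$ queries.

2. We also use the *fixed-parameter variant*, in which Step 3 is replaced by $\lambda_n=1/2$.

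**Lemma 3.3.** Both versions always return an $\varepsilon$-solution of $f$. At each move, the function $R$ associated with $x_n$ and the selected index satisfies $R(1/2)\ge2h$. In Algorithm 3.1, also $|R(\lambda_n)-\gamma_n|\le3\delta$.

*Proof.* By (2.2) and Lemma 2.3(1), $\tilde e_i(x_n)>\varepsilon/2$ implies $R(1/2)\ge(\varepsilon-\delta)/3\ge2h$.

By (3.2), the bisection maintains $R(\lambda_-)\le\gamma_n+2\delta$ and $R(\lambda_+)\ge\gamma_n-2\delta$. The final interval has length at most $\delta/2$ and $R$ is $2$-Lipschitz. Hence $|R(\lambda_n)-\gamma_n|\le3\delta$.

In both versions, Lemma 2.3(2) and (3.2) give
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(h-3\delta)^2+8\delta\le\|x_n-x^*\|^2-h^2/2.$$
Since $\|x^*\|\le1$, more than $T$ moves would be impossible even without the rule $n=T$. So the residual test holds at termination, and the output satisfies $e_i\le3\varepsilon/4+\delta/2\le\varepsilon$ for all $i$. ∎

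The next lemma is the only place where quasimonotonicity is used directly.

**Lemma 3.4.** Let $f\in\mathcal Q$, $y=J^i_\lambda x$, $y'=J^i_\mu x'$ and $\bar x=(x+x')/2$. If $\|y-\bar x\|=\|y'-\bar x\|$, then
$$\|y-y'\|\le\|x-x'\|.$$

*Proof.* Put $D=\|y-y'\|$. Equidistance means that $\langle\bar x-y,y'-y\rangle=D^2/2$. By (2.3),
$$\lambda f_i(y,y')\ge\langle x-y,y'-y\rangle\ge\frac{D^2}2-\|x-\bar x\|D=\frac D2\big(D-\|x-x'\|\big).$$
By symmetry, the same lower bound holds for $\mu f_i(y',y)$. If $D>\|x-x'\|$, both values are positive, which contradicts quasimonotonicity. ∎

**Lemma 3.5.** Let $f\in\mathcal Q$, fix $i$, and let $x\in C$ satisfy $R(1/2)\ge2h$.

1. For $0<\gamma\le R(1/2)$, exactly one point of the form $J_\lambda x$ lies at distance $\gamma$ from $x$. Denote it by $Y(x,\gamma)$. The curve $Y(x,\cdot)$ is continuous, and its part with $h/2\le\gamma\le3h$ has length at most $6h\Lambda$.
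2. If $x'$ satisfies the same assumption, there is a coupling of two uniform variables $\gamma,\gamma'$ on $[h,2h]$ such that
$$\mathbb P\big(\|Y(x,\gamma)-Y(x',\gamma')\|>\|x-x'\|\big)\le\frac{13\Lambda}h\|x-x'\|.$$

*Proof.* 1. Existence follows from the continuity of $R$. If $R(\lambda)=R(\mu)$, Lemma 3.4 with $x'=x$ gives $J_\lambda x=J_\mu x$, which proves uniqueness.

Since (2.3) is affine in the parameter, this point is also the proximal point for every parameter between $\lambda$ and $\mu$. Thus the level sets of $R$ are intervals. As $R$ is continuous and $R\geq R(0)=0$, it is nondecreasing. Continuity of $Y(x,\cdot)$ follows from uniqueness, Lemma 2.3(3) and compactness of the parameter interval.

The parameters with $h/2\le R(\lambda)\le3h$ form a subinterval of $[h/2,1/2]$. By Lemma 2.3(3), the length in question is at most
$$\int_{h/2}^{1/2}\frac{6h}\lambda\,d\lambda=6h\Lambda.$$

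2. Put $\Delta=\|x-x'\|$ and $\bar x=(x+x')/2$. We may assume $\Delta<h$, since otherwise the bound exceeds one.

The function $y\mapsto\|y-\bar x\|-\|y-x\|$ has absolute value at most $\Delta/2$. Where $\|y-x\|\ge h$, its gradient satisfies
$$\left\|\frac{y-\bar x}{\|y-\bar x\|}-\frac{y-x}{\|y-x\|}\right\|\le\frac{2\|x-\bar x\|}{\|y-x\|}\le\frac\Delta h.$$
Therefore, on $[h,2h]$,
$$a(\gamma):=\|Y(x,\gamma)-\bar x\|=\gamma+\chi(\gamma),$$
where $\chi$ is continuous, $|\chi|\le\Delta/2$, and the variation of $\chi$ is at most $6\Lambda\Delta$ by part 1.

For every continuous $\phi:\mathbb R\to[0,1]$, substitution in the Riemann–Stieltjes integral gives
$$\int_h^{2h}\phi(a(\gamma))\,d\gamma=\int_{a(h)}^{a(2h)}\phi(t)\,dt-\int_h^{2h}\phi(a(\gamma))\,d\chi(\gamma).$$
The right side differs from $\int_h^{2h}\phi(t)\,dt$ by at most $(1+6\Lambda)\Delta$. Hence the distribution of $a(\gamma)$ is within total variation distance $(1+6\Lambda)\Delta/h$ of the uniform distribution on $[h,2h]$. The same holds for $a'(\gamma')=\|Y(x',\gamma')-\bar x\|$.

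Take a maximal coupling of these two distances, and then draw $\gamma$ and $\gamma'$ from their conditional distributions. The distances differ with probability at most $2(1+6\Lambda)\Delta/h\le13\Lambda\Delta/h$. When they agree, Lemma 3.4 applies. ∎

**Theorem 3.6.** Assume (3.1), and let $g$ be a $\delta$-perturbation of $f$.

1. If $f\in\mathcal Q$, Algorithm 3.1 satisfies
$$W(\mathcal A(f),\mathcal A(g))\le c\,(N+\Lambda)\Lambda\,\varepsilon^{-5}\,\delta.$$
2. If $f\in\mathcal M$, the fixed-parameter variant satisfies
$$W(\mathcal A(f),\mathcal A(g))\le c\,N\varepsilon^{-1}2^{128/\varepsilon^2}\,\delta.$$

*Proof.* We compare the run $(x_n)$ on $g$ with an *exact run* $(x_n')$ that depends only on $f$. The exact run uses $e_i$ in Step 2. It moves to $Y(x_n',\gamma_n')$ in part 1, and to $J_{1/2}x_n'$ in part 2. The proof of Lemma 3.3 applies to it with $\delta=0$. Since $f$ is a $\delta$-perturbation of itself, the triangle inequality reduces both claims to this comparison.

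**Step (i):** We bound the errors made along the run on $g$ in part 1. Put $\eta_n=\|x_{n+1}-Y(x_n,\gamma_n)\|$ if a move is made at iteration $n$, and $\eta_n=0$ otherwise.

Let $s$ be the arc length function of the curve segment in Lemma 3.5(1), extended to $\mathbb R$ by constants. By (3.2) and Lemma 3.3,
$$\eta_n\le2\delta+s(\gamma_n+3\delta)-s(\gamma_n-3\delta).$$
Averaging over $\gamma_n$ gives
$$\mathbb E\eta_n\le2\delta+\frac{6\delta}h\cdot6h\Lambda\le37\Lambda\delta.$$
Thus $Z=\sum_n\eta_n$ satisfies $\mathbb EZ\le37\Lambda T\delta$.

**Step (ii):** We couple the runs. Put $\Delta_n=\|x_n-x_n'\|$, and use the same $\tau_n$ in both. Their decisions in Step 2 can differ only if $\tau_n$ lies between $\tilde e_i(x_n)$ and $e_i(x_n')$ for some $i$. By (2.2), this has conditional probability at most
$$2N(\Delta_n+\delta)/h. \tag{3.3}$$
If both runs select the same index, couple $\gamma_n$ and $\gamma_n'$ by Lemma 3.5(2). Maximal couplings and conditional distributions on the real line can be chosen measurably in the current points.

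We declare a *failure* if the decisions differ or if $\|Y(x_n,\gamma_n)-Y(x_n',\gamma_n')\|>\Delta_n$. After a failure, the runs continue independently.

Before a failure, $\Delta_{n+1}\le\Delta_n+\eta_n$, so $\Delta_n\le Z$. Summing over iterations, the probability of failure is at most
$$p=(T+1)\frac{2N+13\Lambda}h(\mathbb EZ+\delta).$$
Without a failure, the runs stop together at distance at most $Z$. The expected distance between the outputs is therefore at most $\mathbb EZ+2p$. This proves part 1.

**Step (iii):** For part 2, again use the same thresholds. While the decisions agree, Lemma 2.3(1) and (3.2) give $\Delta_{n+1}\le2\Delta_n+2\delta$, so $\Delta_n+2\delta\le2^{n+1}\delta$. By (3.3), the decisions ever differ with probability at most $8N2^T\delta/h$. Since $T\le128/\varepsilon^2$, part 2 follows. ∎

We now show that no algorithm avoids the exponential factor in part 2.

**Theorem 3.7.** Let $H$ be infinite-dimensional, $C=\mathbb B$, $0<r<1$, $0<\varepsilon\le(1-r)/256$ and $\alpha>0$. For every algorithm $\mathcal A$ in the sense of Definition 2.2, there are $f^+,f^-\in\mathcal M$ and a unit vector $q$ with the following properties.

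1. All the bifunctions are jointly weakly continuous. One point $x^*$ solves (1.1) and (1.2) for both families.
2. Each family is a $\delta$-perturbation of the other, with $\delta=2^{-(1-r^2)/(384\varepsilon)^2}$.
3. For both signs $\sigma=\pm$,
$$\mathbb P\Big(\mathcal A(f^\sigma)\text{ is an $\varepsilon$-solution of }f^\sigma\ \text{ and }\ \sigma\langle\mathcal A(f^\sigma),q\rangle\le\frac r2\Big)\le\alpha.$$

*Proof.* **Step (i):** We construct the instances. Put
$$\kappa=64\varepsilon\le\frac{1-r}4,\qquad k=\Big\lfloor\frac{1-r^2}{36\kappa^2}\Big\rfloor,\qquad t_j=2^{j-k}\quad(0\le j\le k).$$
Let $\ell_j=3\kappa$ for $j<k$, and $\ell_k=r+2\kappa$. Since $r\le\ell_k\le(1+r)/2$, we have $1-\ell_k^2\ge(1-r^2)/2$. Hence
$$18k\kappa^2+\ell_k^2\le1. \tag{3.4}$$

Let $p_0,q_0,\dots,p_k,q_k$ be orthonormal vectors, to be chosen in Step (v). For $x\in H$, write
$$a_j=\langle x,p_j\rangle,\qquad b_j=\langle x,q_j\rangle,\qquad\xi_j=a_j+t_j|b_j|.$$
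With $\psi(t)=\min\{\kappa,\max\{0,t\}\}$, define
$$\omega_0(\xi)=\psi(\ell_0-\xi_0),\qquad\omega_j(\xi)=\min\{\psi(\xi_{j-1}-\kappa),\psi(\ell_j-\xi_j)\}\quad(j\ge1).$$
Put $m_0=\sigma t_0$. For $j\ge1$, let $m_j$ be the point of $[-t_j,t_j]$ nearest to $5b_{j-1}/\kappa$. Set
$$F^\sigma(x)=-\frac18\sum_{j=0}^k\omega_j(\xi)(p_j+m_jq_j),\qquad f_i^\sigma(x,y)=\langle F^\sigma(x),y-x\rangle$$
for all $i$. The sign enters only through the tiny slope $m_0$. Each later term reads the sign from the preceding plane and doubles the slope.

**Step (ii):** We verify membership in $\mathcal M$ and properties 1 and 2. First,
$$\|F^\sigma(x)\|^2\le(k+1)\kappa^2/32<1/36,$$
which gives (B1).

Let $D_j$ be the norm of the projection of $x-x'$ on $\operatorname{span}\{p_j,q_j\}$, and put $D_{-1}=0$. Between $x$ and $x'$, the weight $\omega_j$ changes by at most $\sqrt2\max\{D_{j-1},D_j\}$, and $m_j$ changes by at most $5D_{j-1}/\kappa$. So the $j$th summand changes by at most $2\max\{D_{j-1},D_j\}+5D_{j-1}$. The summands lie in orthogonal planes, so $F^\sigma$ is Lipschitz with constant $(2\sqrt2+5)/8<1$. This gives (B2).

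The operator $F^\sigma$ is a continuous function of finitely many inner products. It therefore maps weakly convergent sequences to norm convergent ones, and $f_i^\sigma$ is jointly weakly continuous.

By (3.4), the point $x^*=\sum_j\ell_jp_j$ lies in $C$, and clearly $F^\sigma(x^*)=0$. If $\omega_j>0$, then $a_j+m_jb_j\le\xi_j<\ell_j$. Consequently,
$$f_i^\sigma(x,x^*)=-\frac18\sum_j\omega_j(\ell_j-a_j-m_jb_j)\le0.$$
This proves (B3) and property 1. Finally, $\|F^+(x)-F^-(x)\|\le\kappa t_0/4\le2^{-k-1}$, which proves property 2.

**Step (iii):** We simplify $F^\sigma$ on a thin set. Fix $\sigma$, and put
$$v_j=p_j+\sigma t_jq_j,\quad u_j=q_j-\sigma t_jp_j,\quad\zeta_j=\langle x,v_j\rangle,\quad\nu_j=\langle x,u_j\rangle.$$
The vectors $v_j,u_j$ are mutually orthogonal, and
$$(1+t_j^2)\sigma b_j=t_j\zeta_j+\sigma\nu_j. \tag{3.5}$$
Let $\beta=t_0\kappa/2$ and $\Sigma^\sigma=\{x:|\nu_j|\le\beta\text{ for all }j\}$. We claim that
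$$F^\sigma(x)=G^\sigma(x):=-\frac18\sum_j\omega_j(\zeta)v_j\qquad\text{for }x\in\Sigma^\sigma. \tag{3.6}$$

If $\sigma b_j\ge0$, then $\xi_j=\zeta_j$. Otherwise (3.5) gives $\zeta_j<\beta/t_j\le\kappa/2$, and
$$\xi_j=\zeta_j-2t_j\sigma b_j=\frac{1-t_j^2}{1+t_j^2}\zeta_j-\frac{2t_j}{1+t_j^2}\sigma\nu_j\le\frac\kappa2+\beta\le\kappa.$$
In both cases, $\max\{\xi_j,\kappa\}=\max\{\zeta_j,\kappa\}$. Since every $\ell_j\ge2\kappa$, the weights depend only on these maxima. Thus $\omega_j(\xi)=\omega_j(\zeta)$.

If $j\ge1$ and $\omega_j>0$, then $\zeta_{j-1}>\kappa$. Using (3.5) and $t_{j-1}\le1/2$, we get
$$\sigma b_{j-1}\ge\frac{t_{j-1}\kappa-\beta}{1+t_{j-1}^2}\ge\frac25t_{j-1}\kappa=\frac{t_j\kappa}5.$$
Hence $m_j=\sigma t_j$, which proves (3.6).

**Step (iv):** We show that every $\varepsilon$-solution $x\in\Sigma^\sigma$ has $\sigma b_k>r/2$.

Suppose that $\zeta_k\le\ell_k-\kappa$, and let $j$ be the least index with $\zeta_j\le\ell_j-\kappa$. Either $j=0$ or $\zeta_{j-1}>2\kappa$. So $\omega_j=\kappa$, and $\|F^\sigma(x)\|\ge\kappa/8=8\varepsilon$.

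By (3.6), the Cauchy–Schwarz inequality, $\|v_k\|^2=2$ and (3.4),
$$-\langle F^\sigma(x),x\rangle\le\frac18\sum_j\omega_j\ell_j\le\|F^\sigma(x)\|\Big(9k\kappa^2+\frac{\ell_k^2}2\Big)^{1/2}\le\frac{\|F^\sigma(x)\|}{\sqrt2}.$$
Lemma 2.4 now gives $e_i(x)\ge\frac{48}{13}(1-2^{-1/2})\varepsilon>\varepsilon$, a contradiction.

Thus $\zeta_k>r+\kappa$, and (3.5) yields $2\sigma b_k>r+\kappa-\beta>r$.

**Step (v):** We choose the frame. Draw $(p_j,q_j)_j$ uniformly among the orthonormal frames of a fixed $d$-dimensional subspace. For each $\sigma$, the normalized vectors $(v_j,u_j)_j$ also form a uniform frame.

Run $\mathcal A$ on the bifunctions $\langle G^\sigma(x),y-x\rangle$. This run depends only on the seed and the $v_j$. Conditionally on these, its queries and output are at most $Q+1$ fixed points of norm at most $3$. Moreover, each $u_j/\|u_j\|$ is uniform on the unit sphere of a subspace of dimension $d-k-1$. Each of these points therefore satisfies $\mathbb E\nu_j^2\le18/(d-k-1)$.

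By Chebyshev's inequality, the probability that, for some sign, one of them lies outside $\Sigma^\sigma$ is at most
$$\frac{36(Q+1)(k+1)}{(d-k-1)\beta^2}.$$
Choose $d$ so large that this is at most $\alpha$. By Fubini's theorem, we can fix a frame for which the probability over the seed is at most $\alpha$.

Outside this event, (3.6) and induction on the queries show that the run on $f^\sigma$ coincides with the run just described. Its output lies in $\Sigma^\sigma$. Step (iv) gives property 3 with $q=q_k$. ∎

For a class $\mathcal K$, let $\delta_{\mathcal K}(\varepsilon)$ be the supremum of those $\delta$ for which some algorithm has the following two properties, for every $f\in\mathcal K$ and every $\delta$-perturbation $g$ of $f$:

- $\mathcal A(g)$ is an $\varepsilon$-solution of $f$ with probability at least $9/10$;
- $W(\mathcal A(f),\mathcal A(g))\le1/4$.

**Corollary 3.8.** Let $H$ be infinite-dimensional, $C=\mathbb B$, $0<\varepsilon\le2^{-10}$ and $\Lambda=\ln(8/\varepsilon)$. Then
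$$\frac{c\,\varepsilon}N\,2^{-128/\varepsilon^2}\le\delta_{\mathcal M}(\varepsilon)\le2^{-1/(600\varepsilon)^2},\qquad\frac{c\,\varepsilon^5}{(N+\Lambda)\Lambda}\le\delta_{\mathcal Q}(\varepsilon)\le10\varepsilon.$$

*Proof.* The lower estimates follow from Lemma 3.3 and Theorem 3.6.

For the upper estimate on $\delta_{\mathcal M}$, apply Theorem 3.7 with $r=3/4$ and $\alpha=1/40$. If the algorithm succeeds with probability $9/10$, then $\sigma\langle\mathcal A(f^\sigma),q\rangle>3/8$ with probability at least $7/8$. This quantity is always at least $-1$, so its mean is at least $13/64$. Therefore
$$W(\mathcal A(f^+),\mathcal A(f^-))\ge13/32>1/4.$$

For $\delta_{\mathcal Q}$, take a unit vector $q$ and the monotone bifunctions $f_i^\sigma(x,y)=-5\sigma\varepsilon\langle q,y-x\rangle$. They have Minty solution $\sigma q$ and are $10\varepsilon$-perturbations of each other. By Lemma 2.4, their $\varepsilon$-solutions satisfy $\sigma\langle x,q\rangle>1/2$. The same comparison of means gives $W\ge7/10$. ∎

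## 4. Examples and Sharpness

The instability in Theorem 3.7 comes from the bound on the number of queries. With full knowledge of the bifunctions, approximate solutions can be selected stably.

**Proposition 4.1.** For each $\varepsilon>0$, one can assign an $\varepsilon$-solution $x_f$ to every $f\in\mathcal M$ so that $\|x_f-x_g\|\le2\sqrt\delta/\varepsilon$ whenever $g\in\mathcal M$ is a $\delta$-perturbation of $f$.

*Proof.* The function $\Gamma_f(x)=\max_i\sup_{y\in C}f_i(y,x)$ is convex and continuous, and it vanishes on $CS_M$. Let $x_f$ minimize $\Gamma_f(x)+\frac{\varepsilon^2}2\|x\|^2$ on $C$. Then $\Gamma_f(x_f)\le\varepsilon^2/2$.

Taking $u=x_f$ in (2.3) gives $\|x_f-J^i_{1/2}x_f\|^2\le\varepsilon^2/4$. So $x_f$ is an $\varepsilon$-solution by Lemma 2.3(1). Since $|\Gamma_f-\Gamma_g|\le2\delta$ on $C$, strong convexity gives $\varepsilon^2\|x_f-x_g\|^2\le4\delta$. ∎

Theorem 3.7 separates the outputs by any distance $r<1$, while $C$ has diameter $2$. A shrinking projection method in the style of [16] shows that the threshold $1$ is exact.

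**Proposition 4.2.** Under (3.1), there is a deterministic algorithm that, for every $f\in\mathcal M$, returns an $\varepsilon$-solution of $f$ on each $\delta$-perturbation of $f$. Any two of these outputs are at distance at most $1$.

*Proof.* Start with $x_0=0$ and $C_0=C$. Stop if all $\tilde e_i(x_n)\le\varepsilon/2$. Otherwise put $y_n^i=\tilde J^i_{1/2}x_n$ and
$$C_{n+1}=C_n\cap\bigcap_i\{z:\langle x_n-y_n^i,z-y_n^i\rangle\le8\delta\},\qquad x_{n+1}=P_{C_{n+1}}(0).$$
Fix $x^*\in CS_M$. By Lemma 2.3(2) and (3.2), $x^*\in C_n$ for every $n$.

If the test fails for $i$, then $\|x_n-y_n^i\|\ge2h-2\delta\ge h$, as in Lemma 3.3. Since $8\delta\le h^2/2$, the new half-space forces $\|x_{n+1}-x_n\|\ge h/2$. Hence $\|x_{n+1}\|^2\ge\|x_n\|^2+h^2/4$, and the method stops within $4/h^2$ moves at an $\varepsilon$-solution.

Its output $x$ satisfies $\langle x,x-x^*\rangle\le0$. So every output lies in the ball with diameter $[0,x^*]$, and $\|x^*\|\le1$. ∎

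Finally, randomization is necessary in the quasimonotone case.

**Proposition 4.3.** Let $H$ be infinite-dimensional, $C=\mathbb B$ and $0<\varepsilon<1/26$. Suppose that a deterministic algorithm $\mathcal A$ returns an $\varepsilon$-solution for every member of $\mathcal Q$. Then, for every $\delta>0$, there are $f,g\in\mathcal Q$, each a $\delta$-perturbation of the other, with $\|\mathcal A(f)-\mathcal A(g)\|>1/3$.

*Proof.* Run $\mathcal A$ on the zero family, and choose a unit vector $q$ orthogonal to all its queries and its output. For $0\le s\le1/6$, put
$$f_i^s(x,y)=-\min\{1/6,\max\{s,\langle x,q\rangle\}\}\,\langle q,y-x\rangle.$$
These families belong to $\mathcal Q$, with Minty solution $q$, and $f^{s'}$ is an $|s-s'|$-perturbation of $f^s$.

Let $t(s)=\langle\mathcal A(f^s),q\rangle$. The run on $f^0$ coincides with the run on the zero family, so $t(0)=0$. Lemma 2.4 with $\theta=1/2$ shows that $t(s)\notin[1/6,1/2]$ for every $s$, and that $t(1/6)>1/2$. On a partition of $[0,1/6]$ with mesh at most $\delta$, two consecutive values of $t$ therefore differ by more than $1/3$. ∎

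## 5. Conclusion

For a fixed number of Lipschitz bifunctions on the unit ball of an infinite-dimensional separable Hilbert space, a common Minty solution is enough to compute $\varepsilon$-solutions efficiently. Computing them stably with boundedly many queries requires $\Theta(\varepsilon^{-2})$ correct digits of the data. Quasimonotonicity lowers this to $\Theta(\log(1/\varepsilon))$. Hence the convergence theorem of [4] cannot, under its own hypotheses, be supplemented by a dimension-free polynomial stability estimate, while Algorithm 3.1 has such an estimate in the Lipschitz pseudomonotone case.

Two questions remain open for the class $\mathcal Q$. We have not determined the optimal power of $\varepsilon$, which lies between $1$ and $5$. Also, Theorem 3.6(1) compares distributions, and we do not know whether polynomial precision and polynomially many queries can make two runs with the same random seed return nearby points.
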